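\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\usepackage[parfill]{parskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\opt}{opt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Temporal Correlations without Temporal Differences:\\
Square-Loss SGD Learns $k$-Juntas at a Near-Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

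\begin{document}
\maketitle

\begin{abstract}
Cornacchia, Mikulincer and Mossel proved that layerwise SGD on a two-layer ReLU network learns a $k$-junta from $\tilde O_k(d)$ steps of the lazy random walk on $\{\pm1\}^d$. Their theorem requires a temporal-difference loss, a batch of size $\Omega(d)$, noiseless labels and a lower bound on the influences. We remove all four requirements by giving each input coordinate a trainable gain. With the square loss and batch size one, layerwise SGD then learns every bounded $k$-junta to error $\eps$ from $2^k\poly(k/\eps)\,d\log d$ samples. This is optimal among all algorithms up to a factor $\poly(k/\eps)\log d$. The same algorithm learns noisy parities of every size in polynomial time and competes with the best $k$-junta on an arbitrary target. It also applies to walks that change many bits per step, where $O_{k,\eps}(\log d)$ samples can suffice. Without the gains, we show that one-pass SGD with any pointwise loss and any batch size needs $\Omega_k(d^2)$ steps of the lazy walk to align its first layer with the support.
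\end{abstract}

\section{Introduction}

A $k$-junta is a function on $\{\pm1\}^d$ determined by an unknown set $S$ of at most $k$ coordinates. Finding $S$ is a basic test of whether a training method can learn features. With independent uniform samples, the known gradient methods take time $d^{\Omega(k)}$ on the hardest juntas \cite{BEG,ABM,KCGK}.

Sequential data can be much more informative. Cornacchia, Mikulincer and Mossel \cite{CMM} considered inputs that follow the lazy random walk. They showed that $\tilde O_k(d)$ samples suffice for a two-layer ReLU network, provided the first layer is trained with a temporal-difference (TD) loss. This loss compares consecutive labels, and their proof rests on the fact that a noiseless label changes only when the single flipped bit lies in $S$. They left two questions open. Can small-batch SGD with the ordinary square loss exploit the correlations, as their experiments suggest? And what happens beyond single-bit flips?

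We answer both questions for a two-layer ReLU network whose inputs are multiplied by trainable gains. The resulting sample complexity is nearly linear in both $2^k$ and the relaxation time of the walk. We also prove that pointwise losses cannot recover the support at this rate in the usual parametrization.

\section{Summary of Contributions}

Consider first a parity $f(x)=\prod_{j\in S}x_j$ with $|S|=k\ge2$, observed along the $\frac12$-lazy walk with labels $y_t=f(x_t)$. While the output of the network is small, the square-loss gradient in coordinate $j$ is driven by $z_{t,j}=y_tx_{t,j}$. For every $j$ this is a uniform sign. However, it is a parity of degree $k-1$ if $j\in S$ and of degree $k+1$ otherwise, so
\[
\E[z_{t,j}z_{t+l,j}]=
\begin{cases}(1-\frac{k-1}{d})^l,& j\in S,\\[2pt] (1-\frac{k+1}{d})^l,& j\notin S.\end{cases}
\]
The gradient noise therefore has a longer memory on the support.

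SGD can detect this difference. Under weight decay, the displacement of a first-layer weight is a moving average of recent values of $z_{t,j}$. The gradient of the gain on coordinate $j$ multiplies that average by the current value. Each gain thus grows exponentially, at a rate given by the autocorrelations above, and the relevant gains grow fastest.

\begin{theorem}[Informal]\label{thm:informal}
Let the inputs follow the $\frac12$-lazy walk, and let the labels lie in $[-1,1]$ with conditional mean $f$, an arbitrary $k$-junta. Train a two-layer ReLU network with input gains by layerwise SGD, with the square loss and batch size one (Algorithm~\ref{alg}). After $2^k\poly(k/\eps)\,d\log d$ samples, its expected squared distance to $f$ is at most $\eps$.
\end{theorem}

The formal statement, Theorem~\ref{thm:main}, goes beyond the main theorem of \cite{CMM} in four ways.
\begin{itemize}
\item \emph{Loss and batch size.} Each update uses one example and the square loss, and no example is used twice.
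\item \emph{Targets.} Labels may be noisy and influences may be arbitrarily small. For a target that is not a junta, the network competes with the best $k$-junta.
\item \emph{Rate.} The dependence on $k$ is $2^k\poly(k)$, where \cite{CMM} has an unspecified exponential. The base $2$ is optimal. For parities the dependence is polynomial, for every $k\le d$.
\item \emph{Dynamics.} The walk may resample many coordinates at once, and its relaxation time then replaces the factor $d$.
\end{itemize}

Our second result, Theorem~\ref{thm:lower}, explains why we change the parametrization. If a fully connected first layer is trained directly with a pointwise loss, then after $T$ steps of the lazy walk only an $O(k/d+kT/d^2)$ fraction of its expected squared norm lies on $S$. This holds at every batch size, whereas the lower bound of \cite{CMM} concerns large batches.

\section{Related Works}

\paragraph{Gradient methods on sparse targets.}
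The closest work is \cite{CMM}, whose Theorem 2 is the best guarantee we know for SGD on juntas from random walks. We keep its two-phase scheme, its use of neurons that are all active in the first phase, and its redrawing of the biases. For independent samples, see \cite{BEG,KCGK} on parities and \cite{ABM} on general juntas. Reusing a sample in consecutive updates is known to create terms that are nonlinear in its label \cite{DTA,LOSW}, as does updating the two layers in turn on the same sample \cite{TME}. Our mechanism is related, with the labels of two different, correlated samples in the place of a repeated label.

\paragraph{Learning from random walks.}
Bshouty, Mossel, O'Donnell and Servedio \cite{BMOS} used correlated pairs of examples to estimate noise-weighted sums of squared Fourier coefficients. The growth rates of our gains are statistics of this type. Special-purpose algorithms learn noisy parities from random walks, and also learn juntas agnostically; see \cite{AM,JW}. Selecting coordinates by their low-degree influences appears in the query algorithm of \cite{GKK}. Our contribution is that single-example square-loss updates carry out such a selection, with a near-optimal number of samples.

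\paragraph{Multiplicative parametrizations.}
Products of parameters started near zero are known to favor sparse solutions in linear regression \cite{VKR}. Clipped input gates are used for feature selection in \cite{YLNK}, and coordinate weights for kernels are studied in \cite{ZDDF}. On the hypercube, a vector of unclipped gains is exactly an RMS normalization layer \cite{ZS}. We also use symmetric initialization \cite{COB} and weight decay towards the initial weights \cite{HLY}.

\section{Efficient Learning with the Square Loss}

Throughout, $d\ge2$ and $1\le k\le d$. We write $\chi_U(x)=\prod_{j\in U}x_j$ and $f=\sum_U\hat f_U\chi_U$. For functions, $\|\cdot\|$ is the $L^2$ norm under the uniform measure. Let $f_S=\sum_{U\subseteq S}\hat f_U\chi_U=\E[f\mid x_S]$. The squared distance from $f$ to the nearest $k$-junta is
\[
\opt_k(f)=\min_{|S|\le k}\|f-f_S\|^2 .
\]

\paragraph{Data.} The inputs come from the following family of chains.

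\begin{definition}[Refresh walk]
Let $R\subseteq[d]$ be a random set whose law is invariant under permutations. Start from a uniform $x_0\in\{\pm1\}^d$. At each step, draw an independent copy of $R$ and replace the coordinates in it by independent uniform signs. Set
\[
q=\pr(1\in R),\qquad \nu=\pr\big(R\cap[k]=\{1\}\mid 1\in R\big),
\]
and assume that $q>0$.
\end{definition}

The spectral gap of the walk is $q$, and $\nu$ measures how often a bit is refreshed while $k-1$ given other bits are not. The lazy walk of \cite{CMM} flips a uniformly chosen bit with probability $p$. For $p\le\frac12$ it is the refresh walk with $|R|\le1$, $q=2p/d$ and $\nu=1$; their main theorem takes $p=\frac12$. If each bit is refreshed independently with probability $q$, then $\nu=(1-q)^{k-1}$. Independent samples have $\nu=0$ when $k\ge2$.

Given the trajectory, the labels $y_t\in[-1,1]$ are independent. The law of $y_t$ depends only on $x_t$ and has mean $f(x_t)$.

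\paragraph{Architecture and algorithm.}
With $\odot$ denoting the coordinatewise product, the network is
\[
\NN(x)=\sum_{i=1}^N a_i\ReLU\big(\ip{w_i}{g\odot x}+b_i\big),\qquad g_j=\min(u_j,1).
\]
As a function, this is an ordinary two-layer ReLU network with weight vectors $g\odot w_i$. The $d$ parameters $u_j$ affect only how it is trained. The derivative of $g_j$ in $u_j$ is taken to be $\mathbf 1\{u_j<1\}$.

The width $N$ is even, and we put $\sigma_i=1$ for $i\le N/2$ and $\sigma_i=-1$ otherwise. The loss on the $t$-th example is $\mathcal L_t=\frac12(y_t-\NN(x_t))^2$.

\begin{algorithm}[ht]
\caption{Layerwise SGD with the square loss and batch size one}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $w_i^{(0)}=w_{i+N/2}^{(0)}\sim\Unif\{\pm1\}^d$ independently for $i\le N/2$; $a_i=\sigma_i/N$; $b_i=A$; $u_j=e^{-L}$; $t=0$.
\Statex \textbf{Phase I: first layer}
\While{$t<T_1$ and $\|g\|_1\le m$}
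\State $(w,u)\gets(w,u)-\gamma_1\nabla_{(w,u)}\big(\mathcal L_t+\frac\lambda2\sum_i\|w_i-w_i^{(0)}\|_2^2\big)$; \ $t\gets t+1$
\EndWhile
\Statex \textbf{Phase II: second layer}
\State Redraw $b_1,\dots,b_N$ independently from $\Unif[-A,A]$.
\For{$T_2$ steps}
\State $a\gets a-\gamma_2\nabla_a\mathcal L_t$; \ $t\gets t+1$
\EndFor
\State \textbf{Output:} the network with second layer $\bar a$, the average of the $T_2$ vectors $a$ at which Phase II evaluated a gradient.
\end{algorithmic}
\end{algorithm}

\paragraph{Main Result.}
We treat three classes of targets. Each fixes a budget $m$ for the gains and a complexity parameter $\Gamma$.
\begin{itemize}
\item[(a)] \emph{Juntas:} $f$ is a $k$-junta. Take $m=k+1$ and $\Gamma=2^{k+2}$.
\item[(b)] \emph{Noisy parities:} $f=c\chi_S$ with $|S|=k$ and $|c|\le1$. Take $m=k+1$ and $\Gamma=2(k+2)^2$.
\item[(c)] \emph{Arbitrary targets:} $f:\{\pm1\}^d\to[-1,1]$. Take $m=\lceil 32k^2/(\nu\eps)\rceil+1$ and $\Gamma=(e(m+1)/k)^k$.
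\end{itemize}
Let $C$ be a sufficiently large universal constant, and define
\begin{gather*}
\Delta=\frac{\nu\eps}{8k^2},\qquad h=\sqrt{\Delta/128},\qquad \mu=\min(1,kq),\qquad \ell=\log(d/\Delta),\\
\eps_0=\frac{\eps}{100},\qquad H=\Big\lceil\frac{\log(d/\eps_0)}{q}\Big\rceil,\qquad K=\Big\lceil\frac{Cm^4\Gamma}{\eps^2}\Big\rceil .
\end{gather*}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$, let the inputs follow a refresh walk with $\nu>0$, and let $f$, $m$ and $\Gamma$ be as in (a), (b) or (c). Run Algorithm~\ref{alg} with any even width $N\ge K/\nu$ and the following parameters.
\begin{itemize}
\item Initialization: $A=2m$ and $L=C\mu\ell/(q\Delta)$.
\item Phase I: $\gamma_1=\mu h\sqrt N$, $\lambda=\mu/\gamma_1$ and $T_1=\lceil256C\ell/(q\Delta^3)\rceil$.
\item Phase II: $\gamma_2=\eps_0/(4A^2NH)$ and $T_2=KH$.
\end{itemize}
Then, in expectation over the data and the randomness of the algorithm,
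\[
\E\|\NN-f\|^2\le\opt_k(f)+\eps ,
\]
where $\opt_k(f)=0$ in cases (a) and (b). The number of samples is at most
\[
T_1+T_2=O\Big(\frac1q\log\frac{d}{\nu\eps}\Big)\cdot
\begin{cases}
k^6(\nu\eps)^{-3}+k^42^k\eps^{-2}&\text{in case (a)},\\
k^6(\nu\eps)^{-3}&\text{in case (b)},\\
(2k/(\nu\eps))^{O(k)}&\text{in case (c)}.
\end{cases}
\]
\end{theorem}

Taking $q=1/d$ and $\nu=1$ gives Theorem~\ref{thm:informal}, with a width independent of $d$. To obtain error $\eps$ with probability $1-\delta$ in case (a), apply the theorem with accuracy $\eps\delta$ and use Markov's inequality. This takes $\tilde O_k(d\,\eps^{-3}\delta^{-3})$ samples. In the same notation, the bound of \cite{CMM} is $\tilde O_{k,\tau}(d\,\eps^{-3}\delta^{-18})$, where $\tau$ is the least influence of a relevant coordinate. If each bit is refreshed independently with a fixed probability $q\in(0,1)$, the theorem gives $O_{k,q,\eps}(\log d)$ samples.

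\begin{remark}[Optimality]
Let $f$ be a uniformly random $\pm1$-valued function of the first $k$ bits. In expectation, $T$ samples show at most $1+kqT$ of the $2^k$ patterns. On an unseen pattern any prediction has expected squared error at least $1$. Hence every algorithm with expected error at most $\frac12$ needs $T\ge(2^{k-1}-1)/(kq)$.

For constant $q$ the factor $\log d$ is also necessary. Take $f(x)=x_j$ with $j$ uniform and noiseless labels. Given the inputs and its own randomness, an algorithm has at most $2^T$ possible outputs, which we may clip to $[-1,1]$. By Bessel's inequality its average correlation with $f$ is at most $\sqrt{2^T/d}$. Error at most $\frac12$ therefore requires $2^T\ge d/16$.
\end{remark}

\begin{remark}[Scope]
Like the algorithm of \cite{CMM}, Algorithm~\ref{alg} is stylized. It differs from theirs in using random initial weights, clipped gains, first-layer weight decay, a stopping rule and iterate averaging. For fixed $k,\nu,\eps$ the initial gains are inverse polynomial in $d$, and our analysis does not allow noise to be added to the gradients.
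\end{remark}

\paragraph{Ideas of the proof:}
In Phase I all neurons are active and the initial weights cancel in pairs. Up to a small error, each coordinate then follows its own two-dimensional linear recursion. We show that $\log u_j$ grows at a rate proportional to $D_0+I_j$, where $D_0$ is common to all coordinates and $I_j$ is a smoothed influence of $j$. Concentration for Markov chains shows that every influential gain reaches $1$ while the gains of coordinates with negligible influence are still below $1/d$. The budget $m$ limits further growth, so the algorithm need not know $D_0$.

Next we construct a good second layer. Averaging $\chi_U(w)e^{\mathrm i\omega\ip{w}{g\odot x}}$ over a random sign vector $w$ gives a multiple of $\chi_U(x)$. Choosing the frequency $\omega$ according to $|U|$ yields the factor $2^k$ for juntas and a polynomial for parities. The random signs make an anti-concentration estimate for the trained weights unnecessary.

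Finally, Phase II is online least squares. We convert its regret bound into a risk bound by delaying the iterates for one mixing time, following Agarwal and Duchi \cite{AD}. For the square loss the delay costs only a factor $1+O(\eps)$, which keeps $T_2$ linear in $\Gamma$. Complete proofs are in Appendices~\ref{app:main} and~\ref{app:conc}.

\section{Lower Bounds for the Standard Parametrization}

We now remove the gains and consider networks whose first layer is $x\mapsto Wx+b$. For any pointwise loss, the gradient with respect to a row of $W$ is a scalar multiple of the current input. This is the only property of the loss and of the architecture that we use.

\begin{definition}[One-pass pointwise method]\label{def:pointwise}
Consider a method that reads $(x_t,y_t)_{0\le t<T}$ and has internal randomness independent of the data. It is \emph{one-pass pointwise} if each row of its final matrix $W$ has the form
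\[
\xi+\sum_{t<T}c_tx_t .
\]
Here $\xi\in\mathbb R^d$ depends only on the internal randomness and has exchangeable coordinates. The scalar $c_t$ depends only on the internal randomness and the samples up to time $t$. All these variables are square integrable.
\end{definition}

Subject to integrability, this covers SGD from an i.i.d.\ initialization with any pointwise loss, any depth, and disjoint consecutive batches of any size. It allows added Gaussian noise and deterministic schedules for the step size, momentum and weight decay, since these act linearly on the gradients. It excludes the TD loss, where the coefficient of $x_t$ depends on $y_{t+1}$. Let $W_S$ denote the columns of $W$ indexed by $S$.

\begin{theorem}[Pointwise losses at every batch size]\label{thm:lower}
For every refresh walk, every one-pass pointwise method and every $S\subseteq[d]$,
\begin{equation}\label{eq:align}
\E\|W_S\|_F^2\le\frac{24|S|(1+qT)}{d}\,\E\|W\|_F^2 .
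\end{equation}
Suppose further that $f$ is a $k$-junta, and that the output is a two-layer ReLU network with $\E\|a\|_2^2\cdot\E\|W\|_F^2\le\Lambda$ and $\E\|\NN-f\|^2\le\Var(f)/4$. Then
\[
1+qT\ge\frac{d\,\Var(f)}{96k\Lambda}.
\]
\end{theorem}

For the $\frac12$-lazy walk, putting a constant fraction of the expected squared norm on the support thus takes $\Omega_k(d^2)$ samples. So does learning a junta of constant variance with $\Lambda=O(1)$. By comparison, Algorithm~\ref{alg} uses $O_{k,\eps}(d\log d)$ samples. Its output, written with rows $g\odot w_i$, satisfies the norm condition with $\Lambda=KA^2$, independently of $d$ (see the end of Appendix~\ref{app:main}). The theorem does not exclude faster learning by networks whose norm grows polynomially with $d$.

\section{Conclusion}

Temporal correlations make juntas easy for SGD even when the loss sees one example at a time. The support appears in the autocorrelation of the gradient noise, which persists under label noise and under moves that change many bits. Trainable gains extract it at a nearly optimal rate, while direct training of a fully connected layer needs a factor $\tilde\Omega_k(d)$ more samples to align with the support. We do not know whether $\tilde O_k(d^2)$ lazy-walk samples suffice for square-loss SGD without gains. Training all layers jointly, and chains with a non-uniform stationary law, also remain open.

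\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In all three cases, the choice of parameters gives
\begin{equation}\label{eq:params}
\Delta\le\tfrac18,\qquad h^2\le2^{-10},\qquad q\le\mu\le1,\qquad k+1\le m\le6/\Delta,\qquad N\ge m^2/h^2 .
\end{equation}
Let $\rho_n=\pr(R\cap[n]=\emptyset)$ for $0\le n\le d$, and put $\rho_{d+1}=\rho_d$. The transition operator $P$ of the walk satisfies $P\chi_U=\rho_{|U|}\chi_U$. By permutation invariance, $\rho_{n-1}-\rho_n=\pr(R\cap[n]=\{1\})$ for $1\le n\le d$. The sequence $(\rho_n)$ is therefore nonincreasing and convex, and
\begin{equation}\label{eq:rho}
\rho_1=1-q,\qquad \rho_n\ge1-nq,\qquad \rho_{n-1}-\rho_n\ge q\nu\ \text{ for }1\le n\le k .
\end{equation}

\subsection{Growth of the gains: results of Phase I}

Let $\pi_l=\mu(1-\mu)^{l-1}$ for $l\ge1$, with the convention $0^0=1$. These weights form a probability distribution with mean $1/\mu$. For $j\in[d]$ define
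\[
z_{t,j}=y_tx_{t,j},\qquad \bar z_{t,j}=\sum_{l=1}^t\pi_lz_{t-l,j},\qquad
Q_j(t)=\sum_{s<t}z_{s,j}\bar z_{s,j},\qquad D_j=\sum_{l\ge1}\pi_l\,\E[z_{0,j}z_{l,j}] .
\]
Then $|z_{t,j}|,|\bar z_{t,j}|\le1$, $\bar z_{0,j}=0$ and $\bar z_{t+1,j}=(1-\mu)\bar z_{t,j}+\mu z_{t,j}$.

\subsubsection{The growth rates}

Put $F(\rho)=\sum_l\pi_l\rho^l=\mu\rho/(1-(1-\mu)\rho)$ and $F_n=F(\rho_n)$. Define
\[
D_0=\sum_U\hat f_U^2F_{|U|+1},\qquad I_j=\sum_{U\ni j}\hat f_U^2\big(F_{|U|-1}-F_{|U|+1}\big),
\]
and the deterministic sets $J=\{j:I_j\ge\Delta\}$ and $J'=\{j:I_j>\Delta/2\}$.

\begin{lemma}\label{lem:rates}
For $j\in[d]$ we have $D_j=D_0+I_j$ and $0\le D_0\le D_j\le1$. Moreover $|J'|\le m-1$, and every $S$ with $|S|\le k$ satisfies
\[
\|f-f_{S\cap J}\|^2\le\|f-f_S\|^2+\eps/2 .
\]
\end{lemma}

\begin{proof}
The function $F$ is increasing and convex, and maps $[0,1]$ onto itself. So $(F_n)$ is nonincreasing and convex, with values in $[0,1]$. For $l\ge1$, conditional independence of the labels gives
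\[
\E[z_{0,j}z_{l,j}]=\ip{f\chi_{\{j\}}}{P^l(f\chi_{\{j\}})}=\sum_U\hat f_U^2\,\rho_{|U\triangle\{j\}|}^{\,l}.
\]
Hence $D_j=\sum_U\hat f_U^2F_{|U\triangle\{j\}|}=D_0+I_j$. The bounds follow from $\|f\|\le1$.

In cases (a) and (b), $I_j$ vanishes off the support, so $|J'|\le k=m-1$. In case (c), convexity gives
\[
n(F_{n-1}-F_{n+1})\le2n(F_{n-1}-F_n)\le2(F_0-F_n)\le2 .
\]
Thus $\sum_jI_j\le2$ and $|J'|\le4/\Delta\le m-1$.

For the last claim, note that $F'(\rho)=\mu/(\mu\rho+1-\rho)^2\ge1/(4kq)$ on $[\rho_k,1]$. Indeed, if $\mu=kq$ the denominator is at most $(2kq)^2$, and otherwise $F'=1$ and $kq>1$. By \eqref{eq:rho}, $F_{n-1}-F_{n+1}\ge F_{n-1}-F_n\ge\nu/(4k)$ for $1\le n\le k$. Therefore
\[
\|f_S-f_{S\cap J}\|^2\le\sum_{j\in S\setminus J}\ \sum_{U:\,j\in U\subseteq S}\hat f_U^2
\le\frac{4k}{\nu}\sum_{j\in S\setminus J}I_j\le\frac{4k^2\Delta}{\nu}=\frac\eps2 .
\]
The claim follows because $f-f_S$ is orthogonal to $f_S-f_{S\cap J}$.
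\end{proof}

\subsubsection{The SGD trajectory}

\begin{lemma}\label{lem:dyn}
The following statements hold at every time $t$ reached in Phase I, including the last.
\begin{itemize}
\item[(i)] $w_i^{(t)}=w_i^{(0)}+\sigma_iv^{(t)}/\sqrt N$ for all $i$, for a vector $v^{(t)}$ with $\|v^{(t)}\|_\infty\le2h$.
\item[(ii)] All $u_j^{(t)}$ are positive and $\|g^{(t)}\|_1\le m+1$.
\item[(iii)] If $u_j^{(s)}<1$ for all $s<t$, then $\big|\log u_j^{(t)}+L-\mu h^2Q_j(t)\big|\le8\mu h^4t$.
\end{itemize}
A gain that reaches $1$ stays there. The sequence $(u^{(t)},v^{(t)})$ and the length of Phase I depend only on the data, and not on $w^{(0)}$.
\end{lemma}

\begin{proof}
Put $p_{t,j}=v_j^{(t)}/(hu_j^{(t)})$. We argue by induction on $t$, adding the conclusion $|p_{t,j}-\bar z_{t,j}|\le4h^2$ to (iii). At $t=0$ everything holds with $v^{(0)}=0$, since $de^{-L}\le1$.

Suppose that a step is taken at time $t$, so that $\|g\|_1\le m$. By (i), $|\ip{w_i}{g\odot x}|\le(1+2h)m<A$, and every neuron is strictly active. Since $\sum_i\sigma_i=0$ and $\sum_i\sigma_iw_i^{(0)}=0$, we get
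\[
\NN(x)=\frac{\ip{v}{g\odot x}}{\sqrt N},\qquad
\frac{\partial\NN}{\partial w_{ij}}=\frac{\sigma_ig_jx_j}{N},\qquad
\frac{\partial\NN}{\partial u_j}=\frac{v_jx_j}{\sqrt N}\mathbf 1\{u_j<1\}.
\]
In particular $|\NN(x)|\le2hm/\sqrt N\le2h^2$ by \eqref{eq:params}. Set $\zeta_j=(y_t-\NN(x_t))x_{t,j}$, so that $|\zeta_j-z_{t,j}|\le2h^2$. The step preserves the form in (i), and reads
\begin{equation}\label{eq:rec}
v_j^{(t+1)}=(1-\mu)v_j^{(t)}+\mu h\zeta_jg_j^{(t)},\qquad
u_j^{(t+1)}=u_j^{(t)}+\mu h\zeta_jv_j^{(t)}\mathbf 1\{u_j^{(t)}<1\}.
\end{equation}
This recursion does not involve $w^{(0)}$, and it leaves $u_j$ fixed once $u_j\ge1$. As $|\zeta_j|\le2$, it preserves $\|v\|_\infty\le2h$.

Now let $u_j^{(t)}<1$, and drop the index $j$. With $\iota=\mu h^2\zeta p_t$, the recursion \eqref{eq:rec} becomes
\[
u^{(t+1)}=(1+\iota)u^{(t)},\qquad p_{t+1}=\frac{(1-\mu)p_t+\mu\zeta}{1+\iota}.
\]
We have $|p_t|,|\zeta|\le1.01$, so $|\iota|\le1.1\mu h^2$. Dividing by $1+\iota$ thus changes the numerator by at most $2\mu h^2$, and
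\[
|p_{t+1}-\bar z_{t+1}|\le(1-\mu)4h^2+2\mu h^2+2\mu h^2=4h^2 .
\]
Also $|\zeta p_t-z_t\bar z_t|\le6.1h^2$ and $|\log(1+\iota)-\iota|\le\iota^2\le1.3\mu h^4$. Hence $|\log(1+\iota)-\mu h^2z_t\bar z_t|\le8\mu h^4$, which proves (iii).

Finally, each gain stays positive and grows by a factor of at most $1+2h^2$. So $\|g^{(t+1)}\|_1\le m+2h^2m\le m+1$, because $2h^2m=\Delta m/64\le1$.
\end{proof}

The next lemma is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
For $j\in[d]$, $t\ge1$ and $r>0$,
\[
\pr\big(|Q_j(t)-tD_j|>r+1/q\big)\le2\exp\big(-qr^2/(18t)\big).
\]
\end{lemma}

\begin{proposition}[The influential gains saturate]\label{prop:one}
With probability at least $1-\Delta$, at the end of Phase I we have $g_j=1$ for every $j\in J$.
\end{proposition}

\begin{proof}
Define the deterministic time
\[
t_*=\Big\lceil\frac{L}{\mu h^2(D_0+7\Delta/8)}\Big\rceil .
\]
Since $L/(\mu h^2)=128C\ell/(q\Delta^2)$ and $D_0\in[0,1]$, we have $64C\ell/(q\Delta^2)\le t_*\le T_1$. Put $r=\Delta t_*/64$, which is at least $1/q$.

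Apply Lemma~\ref{lem:conc} to every $j$ and every positive multiple of $\lceil r\rceil$ up to $t_*$. There are at most $64/\Delta$ such times, so the total failure probability is at most $(128d/\Delta)e^{-C\ell/1152}\le\Delta$. The process $Q_j(t)-tD_j$ starts at $0$ and moves by at most $2$ per step. Outside the failure event, it follows that
\[
|Q_j(t)-tD_j|\le4r=\Delta t_*/16\qquad\text{for all $j$ and all $t\le t_*$.}
\]
Since $8h^2=\Delta/16$, whenever $t\le t_*$ and Lemma~\ref{lem:dyn}(iii) applies we obtain
\begin{equation}\label{eq:growth}
\big|\log u_j^{(t)}+L-\mu h^2tD_j\big|\le\mu h^2t_*\Delta/8 .
\end{equation}

Let $j\notin J'$. By induction over the times $t\le t_*$ reached in Phase I, \eqref{eq:growth} applies and gives
\[
\log u_j^{(t)}\le-L+\mu h^2t_*\Big(D_0+\frac{5\Delta}8\Big)
\le-\frac{L\Delta/4}{D_0+7\Delta/8}+1\le-\frac{C\ell}{8}+1\le-\log d .
\]
At all these times $\|g^{(t)}\|_1\le|J'|+1\le m$. Thus Phase I reaches time $t_*$.

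Let $j\in J$. If its gain has not reached $1$ before $t_*$, then \eqref{eq:growth} gives
\[
\log u_j^{(t_*)}\ge-L+\mu h^2t_*(D_0+7\Delta/8)\ge0 .
\]
In either case $g_j^{(t_*)}=1$, and this gain does not change again.
\end{proof}

\subsection{Regression along the walk: results of Phase II}

In this subsection we condition on the samples used in Phase I. By Lemma~\ref{lem:dyn}, this fixes the final vectors $g\in[0,1]^d$ and $v$, with $\|g\|_1\le M:=m+1$ and $\|v\|_\infty\le2h$. The initial weights $w^{(0)}$ and the redrawn biases $b$ keep their laws and are independent of the remaining data. By the Markov property, those data form a labeled refresh walk with some initial distribution.

Let $\Phi_i(x)=\ReLU(\ip{w_i}{g\odot x}+b_i)$ be the frozen features. Since $\|g\odot w_i\|_1\le(1+2h)M\le A$, we have $\|\Phi(x)\|_2^2\le4A^2N$.

\subsubsection{Certificate}

For $0\le n\le k$ put $\Gamma_n=M^M/\big(n^n(M-n)^{M-n}\big)$. Call $f^*:\{\pm1\}^d\to[-1,1]$ \emph{admissible} if every $U$ with $\hat f^*_U\ne0$ satisfies $|U|\le k$, $\Gamma_{|U|}\le\Gamma$, and $g_j=1$ for all $j\in U$.

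\begin{lemma}\label{lem:cert}
For every admissible $f^*$ there is a vector $a^*$, depending on $(w^{(0)},b)$, such that
\[
\E\|a^*\|_2^2\le\frac{1600A^2\Gamma}{N}\qquad\text{and}\qquad
\E\big(\ip{a^*}{\Phi(x)}-f^*(x)\big)^2\le\eps_0^2\quad\text{for every }x .
\]
\end{lemma}

\begin{proof}
Fix $U$ with $\hat f^*_U\neq0$ and let $n=|U|$. Choose $\omega\in[0,\pi/2)$ with $\sin^2\omega=n/M$. For a uniform $w\in\{\pm1\}^d$, independence of the coordinates gives
\[
\E_w\big[\chi_U(w)e^{\mathrm i\omega\ip{w}{g\odot x}}\big]=c_U\chi_U(x),\qquad
c_U=(\mathrm i\sin\omega)^n\prod_{j\notin U}\cos(\omega g_j).
\]
By concavity of $\log\cos$, we have $\cos(\omega g_j)\ge(\cos\omega)^{g_j}$. Since $\sum_{j\notin U}g_j\le M-n$,
\[
|c_U|^2\ge(\sin^2\omega)^n(\cos^2\omega)^{M-n}=1/\Gamma_n\ge1/\Gamma .
\]

We now write the exponential as a mixture of ReLUs and sample from it, as in Barron's method \cite{Bar}. Let $\theta(s)$ equal $0$ for $s\le0$, $3s^2-2s^3$ on $[0,1]$, and $1$ for $s\ge1$. Set $G(s)=\theta(s+M+1)e^{\mathrm i\omega s}$. Its derivative is Lipschitz, with $|G''|\le6+3\omega+\omega^2\le14$ almost everywhere. As $A\ge M+1$, both $G$ and $G'$ vanish at $-A$. For $|s|\le M$, Taylor's formula gives
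\[
e^{\mathrm i\omega s}=\int_{-A}^AG''(t)\ReLU(s-t)\,dt=\E_{\beta}\big[\psi_U(\beta)\ReLU(s+\beta)\big],
\]
where $\beta\sim\Unif[-A,A]$ and $\psi_U(\beta)=2AG''(-\beta)$ has modulus at most $28A$. Define
\[
c(w,\beta)=\sum_U\hat f^*_U\,\chi_U(w)\,\mathrm{Re}\big(\psi_U(\beta)/c_U\big).
\]
Because $|\ip{w}{g\odot x}|\le M$, the two identities above yield
\[
f^*(x)=\E_{w,\beta}\big[c(w,\beta)\ReLU(\ip{w}{g\odot x}+\beta)\big].
\]
Parseval's identity in $w$ gives $\E c^2\le784A^2\Gamma$.

Take $a_i^*=2c(w_i^{(0)},b_i)/N$ for $i\le N/2$, and $a_i^*=0$ otherwise. Then $\E\|a^*\|_2^2=2\E c^2/N$, which proves the first bound. The sum $\sum_ia_i^*\ReLU(\ip{w_i^{(0)}}{g\odot x}+b_i)$ is an average of $N/2$ independent variables with mean $f^*(x)$. Its variance is at most $(2/N)\cdot4A^2\,\E c^2\le6400A^4\Gamma/N$. Replacing $w_i^{(0)}$ by $w_i$ changes the sum by at most $\|a^*\|_1\cdot2hM/\sqrt N\le A\|a^*\|_2$. The mean squared error is therefore at most $16000A^4\Gamma/N$. This is at most $\eps_0^2$, since $A=2m$, $N\ge K$ and $C$ is large.
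\end{proof}

\subsubsection{Second Layer Training}

Write $\cR(\varphi)=\E(y-\varphi(x))^2$ for the risk of a function $\varphi$ on a fresh uniform input $x$ with label $y$.

\begin{proposition}\label{prop:two}
If $f^*$ is admissible and $\cR(f^*)\le1$, then the output satisfies $\E\,\cR(\NN)\le\cR(f^*)+17\eps_0$.
\end{proposition}

\begin{proof}
Number the samples and iterates of Phase II from $0$. For the analysis only, continue the recursion for $H$ further steps. With $a^*$ from Lemma~\ref{lem:cert}, put
\[
r_t=y_t-\ip{a^{(t)}}{\Phi(x_t)},\qquad r_t^*=y_t-\ip{a^*}{\Phi(x_t)} .
\]
The update is $a^{(t+1)}=a^{(t)}+\gamma_2r_t\Phi(x_t)$, and $\gamma_2\|\Phi(x)\|_2^2\le\eps_0/H$ for every $x$.

\emph{Regret.} Expanding the square and using $2r_t(r_t^*-r_t)\le(r_t^*)^2-r_t^2$, we get
\begin{equation}\label{eq:regret}
\|a^{(t+1)}-a^*\|_2^2\le\|a^{(t)}-a^*\|_2^2+\gamma_2\big((r_t^*)^2-(1-\eps_0)r_t^2\big).
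\end{equation}
Since $\|a^{(0)}\|_2^2=1/N$, for large $C$ we have
\[
\frac{\E\|a^{(0)}-a^*\|_2^2}{\gamma_2T_2}\le\frac{3202A^2\Gamma}{N}\cdot\frac{4A^2N}{\eps_0K}\le\eps_0 .
\]

\emph{Mixing.} In $H$ steps, every coordinate is refreshed with probability at least $1-d(1-q)^H\ge1-\eps_0$. On this event the new state is uniform and independent of the past. Given everything up to time $t$, the law of $x_{t+H}$ is therefore at least $1-\eps_0$ times the uniform measure.

The data are independent of $(w^{(0)},b)$, and $|y_t-f^*(x_t)|\le2$. So Lemma~\ref{lem:cert} gives $\E(r_t^*)^2\le\E(y_t-f^*(x_t))^2+5\eps_0$. This is at most $5$ for every $t$, and at most $\cR(f^*)+9\eps_0$ for $t\ge H$. Summing \eqref{eq:regret} and using $5H/T_2=5/K\le\eps_0$, we obtain
\begin{equation}\label{eq:online}
\frac{1-\eps_0}{T_2}\sum_{t<T_2+H}\E r_t^2\le\cR(f^*)+11\eps_0 .
\end{equation}

\emph{Delay.} Let $\tilde r_t=y_{t+H}-\ip{a^{(t)}}{\Phi(x_{t+H})}$. The update rule gives
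\[
|\tilde r_t|\le|r_{t+H}|+\frac{\eps_0}{H}\sum_{s=t}^{t+H-1}|r_s| .
\]
By the triangle inequality in $\ell^2$, it follows that $\sum_{t<T_2}\tilde r_t^2\le(1+\eps_0)^2\sum_{t<T_2+H}r_t^2$. As the loss is nonnegative, mixing also gives $\E\tilde r_t^2\ge(1-\eps_0)\,\E\,\cR(\ip{a^{(t)}}{\Phi})$. Combining these bounds with \eqref{eq:online} and the convexity of $\cR$,
\[
\E\,\cR(\ip{\bar a}{\Phi})\le\Big(\frac{1+\eps_0}{1-\eps_0}\Big)^2\big(\cR(f^*)+11\eps_0\big)
\le(1+5\eps_0)\big(\cR(f^*)+11\eps_0\big)\le\cR(f^*)+17\eps_0 .\qedhere
\]
\end{proof}

\subsection{Finishing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S$ attain $\opt_k(f)$. Let $\mathcal E$ be the event in Proposition~\ref{prop:one}, which is determined by the samples used in Phase I. Put $f^*=f_{S\cap J}$ on $\mathcal E$, and $f^*=0$ otherwise. In both cases $|f^*|\le1$ and $\cR(f^*)=\E y^2-\|f^*\|^2\le1$.

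For admissibility it remains to check that $\Gamma_{|U|}\le\Gamma$ whenever $\hat f^*_U\neq0$. We have $\Gamma_0=1$, and $\Gamma_n\le2^M$ because binary entropy is at most $1$. This settles case (a), where $M=k+2$. In case (b) only $|U|=k$ occurs, and $\Gamma_k=(1+2/k)^k(M/2)^2\le2M^2$. In case (c), $\Gamma_n\le(eM/n)^n\le(eM/k)^k$ for $1\le n\le k$.

Every function $\varphi$ satisfies $\cR(\varphi)=\cR(f)+\|\varphi-f\|^2$. Propositions~\ref{prop:one} and~\ref{prop:two} and Lemma~\ref{lem:rates} now give
\[
\E\|\NN-f\|^2\le\|f-f_{S\cap J}\|^2+\pr(\mathcal E^c)+17\eps_0
\le\opt_k(f)+\frac\eps2+\frac\eps8+\frac{17\eps}{100}\le\opt_k(f)+\eps .
\]
The sample bounds follow by substituting $\Delta$, $m$ and $\Gamma$ into $T_1$ and $T_2$, and using $k\le d$ inside the logarithm.
\end{proof}

We also record the norm bound quoted after Theorem~\ref{thm:lower}. Inequality \eqref{eq:regret} holds for any vector in place of $a^*$. With the zero vector it gives $\|\bar a\|_2^2\le1/N+\gamma_2T_2\le K/N$. Since $\sum_i\|g\odot w_i\|_2^2\le NA^2$, the product of the two squared norms is at most $KA^2$.

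\section{Concentration of lagged products (Proof of Lemma~\ref{lem:conc})}\label{app:conc}

Call $X$ \emph{$s$-subgaussian} if $\E e^{\alpha(X-\E X)}\le e^{\alpha^2s^2/2}$ for all real $\alpha$. By H\"older's inequality, the sum of an $s$-subgaussian and an $s'$-subgaussian variable is $(s+s')$-subgaussian, whatever their dependence. We use the following result of Fan, Jiang and Sun, which does not require reversibility.

\begin{proposition}[{\cite[Theorem 2.1]{FJS}}]\label{prop:fjs}
Let $(Z_i)$ be a stationary Markov chain on a standard Borel space. Suppose that its transition operator has norm at most $\varrho<1$ on square-integrable functions of mean zero. If $\varphi$ takes values in $[-1,1]$, then $\sum_{i=1}^n\varphi(Z_i)$ is $\sqrt{n(1+\varrho)/(1-\varrho)}$-subgaussian.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Write $Q_j(t)=\sum_{l=1}^{t-1}\pi_lY_l$, where $Y_l=\sum_{s=l}^{t-1}z_{s-l,j}z_{s,j}$. Fix $l$, put $n_0=\lceil1/q\rceil$, and split the indices $s$ into residue classes modulo $l+n_0$. Along one class $s_1<s_2<\cdots$, the tuples
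\[
Z_i=(x_{s_i-l},\,y_{s_i-l},\,x_{s_i},\,y_{s_i})
\]
form a stationary Markov chain. For $\varphi$ of mean zero, let $\bar\varphi(x)=\E[\varphi(Z_i)\mid x_{s_i-l}=x]$. This function has mean zero, its $L^2$ norm is at most that of $\varphi$, and
\[
\E[\varphi(Z_{i+1})\mid Z_i]=(P^{n_0}\bar\varphi)(x_{s_i}).
\]
On functions of mean zero, $P$ has norm $\rho_1=1-q$. As $(1-q)^{n_0}\le\frac12$, Proposition~\ref{prop:fjs} applies with $\varrho=\frac12$.

A class with $n$ indices thus contributes a $\sqrt{3n}$-subgaussian term. Summing over the classes and using Cauchy--Schwarz, $Y_l$ is $\sqrt{3(l+n_0)t}$-subgaussian. By Jensen's inequality, $Q_j(t)$ is subgaussian with parameter at most
\[
\sum_l\pi_l\sqrt{3(l+n_0)t}\le\sqrt{3(1/\mu+n_0)t}\le3\sqrt{t/q}.
\]
Finally, stationarity gives $|\E[z_{s,j}\bar z_{s,j}]-D_j|\le\sum_{l>s}\pi_l=(1-\mu)^s$. Hence $|\E Q_j(t)-tD_j|\le1/\mu\le1/q$, and the subgaussian tail bound proves the lemma.
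\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The symbols introduced here are local to this appendix. Fix a row of $W$ as in Definition~\ref{def:pointwise}. Let $w_t=\xi+\sum_{s\le t}c_sx_s$, so that the final row is $w_n$ with $n=T-1$, and put $V=\E\|w_n\|_2^2$. Write $\E_t$ for expectation given the internal randomness and the samples up to time $t$.

Let $\Pi_t=I-x_tx_t^\top/d$, and decompose $w_t=\alpha_tx_t+v_t$ with $v_t=\Pi_tw_t$. The next update is parallel to $x_{t+1}$, so
\[
v_{t+1}=\Pi_{t+1}w_t .
\]
We will see that the same coefficients $\alpha_t$ that move a given coordinate of $v_t$ also force $\E\|v_t\|_2^2$ to be large.

\paragraph{One step.}
Set $\eta=1-\rho_2\le\min(1,2q)$, $\beta=1-\eta/d$ and $\kappa=\eta(1-1/d)$. We have $\E_t[x_{t+1}x_{t+1}^\top]=(1-\eta)x_tx_t^\top+\eta I$. Hence $\E_t\Pi_{t+1}$ acts as $\kappa$ on $x_t$ and as $\beta$ on its orthogonal complement, and
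\begin{equation}\label{eq:onestep}
\E_tv_{t+1}=\beta v_t+\kappa\alpha_tx_t,\qquad
\E_t\|v_{t+1}\|_2^2=\beta\|v_t\|_2^2+\kappa d\,\alpha_t^2 .
\end{equation}
Iterating the second identity and using $\E\|v_n\|_2^2\le V$ gives
\begin{equation}\label{eq:budget}
\kappa\sum_{t<n}\beta^{n-1-t}\,\E\alpha_t^2\le\frac Vd,\qquad
\beta^{n-t}\,\E\|v_t\|_2^2\le V\quad(0\le t\le n).
\end{equation}

Fix $j\in[d]$, and let $X_t=v_{t+1,j}-\E_tv_{t+1,j}$. To bound the variance of $X_t$, write
\[
v_{t+1}-v_t=\alpha_t\Pi_{t+1}x_t-\frac{\ip{v_t}{x_{t+1}}}{d}\,x_{t+1}.
\]
Given the past, $x_t\odot x_{t+1}$ has exchangeable coordinates, and therefore so does $x_t\odot\Pi_{t+1}x_t$. It follows that $\E_t(\Pi_{t+1}x_t)_j^2=\E_t\|\Pi_{t+1}x_t\|_2^2/d=\kappa$. Also $\E_t\ip{v_t}{x_{t+1}}^2=\eta\|v_t\|_2^2$. Thus
\begin{equation}\label{eq:var}
\E X_t^2\le2\kappa\,\E\alpha_t^2+\frac{2\eta}{d^2}\,\E\|v_t\|_2^2 .
\end{equation}

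\paragraph{Summing over time.}
The first identity in \eqref{eq:onestep} yields
\[
w_{n,j}=\alpha_nx_{n,j}+\beta^nv_{0,j}+\kappa\sum_{t<n}\beta^{n-1-t}\alpha_tx_{t,j}+\sum_{t<n}\beta^{n-1-t}X_t .
\]
We bound the second moment of each of the four terms.
\begin{itemize}
\item For the first it is at most $V/d$, since $d\alpha_n^2\le\|w_n\|_2^2$.
\item For the second it is at most $V/d$ by \eqref{eq:budget}, since $v_0=\Pi_0\xi$ has exchangeable coordinates.
\item For the third it is at most $\kappa nV/d\le\eta TV/d$, by Cauchy--Schwarz and \eqref{eq:budget}.
\item The fourth is a sum of martingale differences. By \eqref{eq:var} and \eqref{eq:budget}, its second moment is at most $2V/d+2\eta TV/(\beta d^2)$. As $\beta d=d-\eta\ge1$, this is at most $(2+2\eta T)V/d$.
\end{itemize}
Therefore $\E w_{n,j}^2\le4(4+3\eta T)V/d\le24(1+qT)V/d$. Summing over $j\in S$ and over the rows proves \eqref{eq:align}.

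\paragraph{From alignment to error.}
Let $f$ depend only on $S$, with $|S|\le k$, and write $\Inf_j(\varphi)=\sum_{U\ni j}\hat\varphi_U^2$. Flipping $x_j$ changes the output of the network by at most $2\sum_i|a_i||W_{ij}|$. Hence $\Inf_j(\NN)\le\|a\|_2^2\sum_iW_{ij}^2$. Projecting $\NN-f$ onto the span of the $\chi_U$ with $\emptyset\ne U\subseteq S$ gives
\[
\|\NN-f\|\ge\sqrt{\Var(f)}-\Big(\sum_{j\in S}\Inf_j(\NN)\Big)^{1/2}\ge\sqrt{\Var(f)}-\|a\|_2\|W_S\|_F .
\]
By assumption, $\E\|\NN-f\|\le\frac12\sqrt{\Var(f)}$. Taking expectations and applying Cauchy--Schwarz and \eqref{eq:align}, we conclude that $\Var(f)/4\le24k\Lambda(1+qT)/d$. \qed

\end{document}
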